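# Sharp Limits on Metric Adaptation for Fully Quadratic Trust-Region Methods in Rosenbrock's Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellipsoidal trust regions are meant to help derivative-free methods follow narrow curved valleys. This paper determines how much they help on Rosenbrock's function with stiffness $\kappa$, started at the origin and solved to a fixed tolerance. We use the metric class of the MATRO method of Hu, Xie, Yuan, and Zhang: determinant one, condition number at most $K$, and change by a factor at most $e^\delta$ per iteration. Steps must attain a fixed fraction of the best model decrease and pass the ratio test. For large $\kappa$, with uniformly poised interpolation sets that are either worst-case or random with bounded density, the optimal iteration count has order

$$
\min\Big\{\kappa^{1/2},\ \kappa^{1/2}K^{-1/4}+\big(\kappa/\min\{\delta,1\}\big)^{1/3}\Big\}.
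$$

The lower bound holds for every choice of metrics and radii, including choices that know the objective. Thus a cap $K$ saves at most a factor of order $K^{1/4}$ over the ball, and no metric saves more than order $\kappa^{1/6}$. MATRO's spectral rule attains the bound with a suitable cap and maximum radius when its criticality test is omitted. Under random sampling it does so with the test and without radius tuning, provided $K\le\kappa^{2/3}$, $\kappa^{-1/2}\le\delta\le1$, and the radius contraction factor is below $e^{-1/2}$.

## 1 Introduction

In an interpolation-based trust-region method, one region serves two purposes. It restricts the trial step, and it contains the points from which the model is fitted [6]. Changing its shape therefore changes both the available steps and the errors in the model.

Hu, Xie, Yuan, and Zhang [9] proposed MATRO, which uses the region $s^\top M_ks\le\Delta_k^2$ and derives $M_k$ from the fitted Hessian. Their spectral construction keeps

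$$
\det M_k=1,\qquad \operatorname{cond}(M_k)\le K,\qquad e^{-\delta}M_k\preceq M_{k+1}\preceq e^{\delta}M_k. \tag{1.1}
$$

We call (1.1) the metric contract, with cap $K$ and damping $\delta$ (written $\kappa_{\max}$ and $\delta_M$ in [9]). The motivating example in [9] is a Rosenbrock-type valley. However, the complexity bound proved there has the same order as for a ball, and the benefit of the metric is quantified through the conditioning of a fixed Hessian. This leaves open how many evaluations a metric can save in such a valley, and whether another rule obeying (1.1) could save more.

We answer both questions for

$$
f(x,y)=(1-x)^2+\kappa(y-x^2)^2,\qquad z_0=(0,0),\qquad \kappa\ge1. \tag{1.2}
$$

A heuristic calculation suggests the answer. On an ellipse of half-length $R$ along the valley and half-width $\beta R$ across it, the nonquadratic part of $f$ has size $\kappa R^3(\beta+R)$. Interpolation converts this part into a false slope. The true decrease is of order $R$, so the ratio test should require $R\lesssim(\kappa\beta)^{-1/2}$ and $R\lesssim\kappa^{-1/3}$. The cap forces $\beta\gtrsim K^{-1/2}$. The valley also turns through an angle of order $R$ per step, and a damped metric can follow only if $R\lesssim\delta\beta$.

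With $\bar\delta=\min\{\delta,1\}$, these restrictions suggest the width ratio and iteration count

$$
\beta_\star=\min\big\{1,\max\{K^{-1/2},(\bar\delta^2\kappa)^{-1/3}\}\big\},\qquad N_\star=(\kappa\beta_\star)^{1/2}. \tag{1.3}
$$

We prove that $N_\star$ is the optimal order for the methods and sampling models of Section 2. Table 1 lists the main regimes.

**Table 1.** Optimal order of the iteration count for large $\kappa$, under worst-case or bounded-density poised sampling.

| Metric class | Range | Iterations |
|---|---|---|
| Ball | $K=1$ | $\kappa^{1/2}$ |
| Limited by the cap | $1\le K\le(\bar\delta^2\kappa)^{2/3}$ | $\kappa^{1/2}K^{-1/4}$ |
| Limited by damping | $K\ge(\delta^2\kappa)^{2/3}$, $\kappa^{-1/2}\le\delta\le1$ | $(\kappa/\delta)^{1/3}$ |
| Unrestricted | $K=\delta=\infty$ | $\kappa^{1/3}$ |

In this setting ellipsoids are polynomially faster than balls. A cap of $\kappa^{2/3}$ already permits the whole gain, although the Hessian on the valley floor has condition number of order $\kappa$.

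The proof has two parts. Sections 3 and 4 show that the fitted slope has a bounded density. This prevents a method from profiting by repeatedly trying large regions until a lucky model appears. Section 5 analyzes the feedback in the spectral rule, where the metric determines the sample, the sample determines the Hessian, and the Hessian determines the next metric.

### 1.1 Related work

The closest work is [9], from which we take the framework, the contract, and the spectral rule. Its Proposition 3.4 shows that a cap $K$ can improve the conditioning of a quadratic by at most a factor $K$. Its Theorem 4.8 gives an $\mathcal O(n^2\varepsilon^{-2})$ evaluation bound. Chen and Xie [4] subsequently proved an $\mathcal O(\varepsilon^{-2})$ expected iteration bound for ellipsoidal regions in random subspaces. Chaudhry and Scheinberg [3] give evaluation bounds for spherical model-based methods. These results do not separate ellipsoidal from spherical interpolation methods, and we know of no earlier iteration lower bound covering all metric rules in (1.1).

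Classical trust-region lower bounds concern the dependence on the tolerance [2]. For curved valleys, Jarre [10] used the geometry of the Chebyshev–Rosenbrock function to bound the progress of descent methods. Brooks [11] measured growth close to $\kappa^{1/3}$ for a Levenberg–Marquardt method with Jacobians in a parabolic valley. That exponent is therefore not new. The contribution here is the cost of interpolation and its sharp dependence on the cap and the damping.

Several ingredients have established precedents. Hessian-based trust-region norms are treated in [5], and random interpolation sets in [1]. Potentials that combine the objective and the radius are standard for random models [7]. The principle that higher derivatives determine a good shape for an interpolation region is familiar from anisotropic finite elements [12].

### 1.2 Notation

We write $\|s\|_M^2=s^\top Ms$, $(r)_+=\max\{r,0\}$, and $e_1,e_2$ for the coordinate vectors. We often omit the iteration index and mark next-iteration quantities by a superscript $+$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the fixed algorithmic and sampling parameters and on the tolerance, but never on $\kappa$, $K$, or $\delta$.

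## 2 Metric Trust Regions in the Valley

This section specifies the methods under study and expresses their models in coordinates adapted to the valley.

### 2.1 The abstract method

Call $Y=(\omega_1,\dots,\omega_5)\in(\mathbb R^2)^5$ poised if no nonzero polynomial of degree at most two vanishes at $0,\omega_1,\dots,\omega_5$. Let $I_Y$ denote quadratic interpolation at these six points. Let $\mathcal Y_\Lambda$ consist of the poised tuples in the closed unit disc whose Lagrange polynomials are bounded in absolute value by $\Lambda$ on that disc.

The set $\mathcal Y_\Lambda$ is invariant under orthogonal maps. It is compact because bounded Lagrange polynomials have convergent subsequences. Fix $\Lambda$ large enough that it has positive measure, and fix $\theta\in(0,1]$, $\eta_1\in(0,1)$, and $\tau\in(0,1/4]$.

**Definition 2.1 (Admissible method).** Let $K\in[1,\infty]$ and $\delta\in(0,\infty]$, where an infinite value removes the corresponding constraint. Iteration $k$ has three stages.

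1. Choose $\Delta_k>0$ and $M_k\succ0$ subject to (1.1).
2. For a tuple $Y_k\in\mathcal Y_\Lambda$, let the quadratic $m_k(s)$ interpolate $f(z_k+s)-f(z_k)$ at $0$ and the points $\Delta_kM_k^{-1/2}\omega_i$. Put $P_k=\max\{-m_k(s):\|s\|_{M_k}\le\Delta_k\}$.
3. Either keep $z_{k+1}=z_k$, or accept $z_{k+1}=z_k+s_k$, where

$$
\|s_k\|_{M_k}\le\Delta_k,\qquad -m_k(s_k)\ge\theta P_k,\qquad f(z_k)-f(z_{k+1})\ge-\eta_1m_k(s_k).
$$

The method's choices are measurable and may use the history and full knowledge of $f$. We write

$$
A_k=f(z_k)-f(z_{k+1}),\qquad N=\inf\{k:f(z_k)\le\tau\}.
$$

Then $A_k\ge0$ and $\sum_kA_k\le1$. Each iteration uses at most six new function values. Exact subproblem solutions have $\theta=1$. Our step condition is stronger than the Cauchy decrease required in [9].

In the worst-case model, an adversary supplies $Y_k\in\mathcal Y_\Lambda$ after the first stage. The random model is as follows.

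**Assumption 2.2 (Random sampling).** Conditional on the history through the choice of $(M_k,\Delta_k)$, the tuple $Y_k\in\mathcal Y_\Lambda$ has a Lebesgue density bounded by a fixed constant $\Gamma$.

Independent uniform points conditioned on $\Lambda$-poisedness are one example. We write $\mathbb P_k$ and $\mathbb E_k$ for this conditional probability and expectation.

### 2.2 Models in induced variables

At $z=(x,y)$, put $d=1-x$, $u=y-x^2$, $t=(1,2x)^\top$, and $n=(-2x,1)^\top$. Write a step as $s=at+ve_2$, so that $a=e_1^\top s$ and $v=n^\top s$. Since $f(z+s)=(d-a)^2+\kappa(u+v-a^2)^2$,

$$
\begin{aligned}
f(z+s)-f(z)&=F(a,v)+\kappa(a^4-2a^2v),\\
F(a,v)&=-2da+2\kappa uv+(1-2\kappa u)a^2+\kappa v^2.
\end{aligned} \tag{2.1}
$$

The shape and size of the region are described by

$$
\phi=\|e_2\|_M,\quad \psi=\|t\|_M,\quad \beta=\psi/\phi,\quad \nu=\phi\psi,
$$

$$
R=\Delta\phi,\quad w=\Delta\psi,\quad \ell=\Delta/\psi.
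$$

Because $\det M=1$, the largest values of $|a|$ and $|v|$ in the region are $R$ and $w$. The diameter $v=0$ is given by $|a|\le\ell$, and the diameter $a=0$ by $|v|\le\beta\ell$. The angle between $M^{1/2}t$ and $M^{1/2}e_2$ has sine $1/\nu$. In particular,

$$
\nu\ge1,\qquad w=\beta R,\qquad R=\nu\ell,\qquad \Delta^2=w\ell,\qquad \beta=\nu/\phi^2\ge\nu K^{-1/2}. \tag{2.2}
$$

Let $\omega=(\xi,\zeta)$ be $M^{1/2}s/\Delta$, rotated so that $a=R\xi$. Then $v=w\,b^\top\omega$ for a unit vector $b$. The rotation is determined before sampling, so it preserves Assumption 2.2. The last term of (2.1) equals $Sq(\omega)$, where

$$
S=\kappa R^3(\beta+R)=\kappa R^2(w+R^2),\qquad q(\omega)=\frac{\xi^2(R\xi^2-2\beta b^\top\omega)}{\beta+R}.
$$

The polynomial $q$ belongs to the compact family

$$
\mathcal Q=\Big\{\xi^2(\alpha_0\xi^2+\alpha_1\xi+\alpha_2\zeta):\ |\alpha_0|+\tfrac12(\alpha_1^2+\alpha_2^2)^{1/2}=1\Big\}.
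$$

Interpolation reproduces quadratics, so

$$
m=F+S\,I_Yq. \tag{2.3}
$$

The coefficients of $q$ and $I_Yq$ are bounded in terms of $\Lambda$ alone. Thus $S$ bounds the model error up to a constant, for every shape and orientation of the region.

## 3 Predicted Reduction from Interpolation Error

Fully quadratic theory bounds the model error from above. We need a converse: the error should usually produce a predicted reduction of order $S$.

### 3.1 The distribution of the fitted slope

For $q\in\mathcal Q$ and a unit vector $h$, define

$$
G(Y)=h^\top\nabla(I_Yq)(0).
$$

This is a smooth function on the open set of poised tuples. Its values could concentrate near a degenerate critical point, and the next lemma limits such degeneracy.

**Lemma 3.1 (Critical points of the fitted slope).** At every critical point of $G$, its Hessian has rank at least three.

*Proof.* Let $Y$ be a critical point and put $r=q-I_Yq$. By poisedness, the six nodes do not lie on two lines. In particular, no four are collinear.

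Let $\mu_i(Y)$ be the derivative at $0$, in direction $h$, of the Lagrange polynomial of $\omega_i$. For $Y'$ near $Y$,

$$
G(Y')-G(Y)=\sum_{i=1}^5\mu_i(Y')\,r(\omega_i'). \tag{3.1}
$$

Let $J=\{i:\mu_i(Y)\ne0\}$. Since $r$ vanishes at the nodes, criticality gives $\nabla r(\omega_i)=0$ for $i\in J$. Exactness on quadratics gives

$$
\sum_i\mu_i\omega_i=h,\qquad \sum_i\mu_i\omega_i\omega_i^\top=0.
$$

The matrices $\omega\omega^\top$ of up to three pairwise nonparallel vectors are linearly independent, and no three $\omega_i$ are parallel. Hence either $|J|\ge4$, or $J$ consists of two indices whose nodes lie on $\mathbb Rh$.

Suppose first that $|J|\ge4$. By (3.1), the Hessian of $G$ in the variables $(\omega_i)_{i\in J}$ is block diagonal, with blocks $\mu_i\nabla^2r(\omega_i)$. It suffices to show that at most one block vanishes. If one does, then in translated coordinates $(\xi',\zeta')$ centered at that node,

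$$
r=\xi'^2(\alpha_0\xi'^2+\alpha_1'\xi'+\alpha_2\zeta')
$$

for some $\alpha_1'$. We must have $\alpha_2\ne0$, since otherwise the zeros of $r$ lie on two lines. Now $r_{\xi\zeta}=2\alpha_2\xi'$, and $r_{\xi\xi}=2\alpha_2\zeta'$ when $\xi'=0$. Thus $\nabla^2r$ vanishes nowhere else.

Suppose next that $J=\{1,2\}$ and $\omega_1,\omega_2\in\mathbb Rh$. The restriction of $r$ to this line has degree at most four and five zeros counted with multiplicity. Hence $r$ is divisible by a nonzero linear form $g$ with $g(h)=0$.

If $\alpha_0=0$, then $r=g\pi$ with $\deg\pi=2$. If $\alpha_0\ne0$, then $g$ divides $\xi^4$, so we may take $g=\xi$. The affine function $r_\xi(0,\zeta)$ then has two zeros, and therefore $r=g^2\pi$ with $\deg\pi=2$.

In both cases $\pi$ vanishes at $\omega_3,\omega_4,\omega_5$, which are noncollinear and lie off $\mathbb Rh$. A conic with two singular points is a double line. After relabeling, we therefore have $\nabla r(\omega_3)\ne0$ and $\nabla r(\omega_4)\ne0$.

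Move the first four nodes along straight lines with parameters $p_1,\dots,p_4$. Normalize these so that $g(\omega_i')=p_i$ for $i=1,2$, and $r(\omega_j')=p_j+\mathcal O(p_j^2)$ for $j=3,4$. When $p_1=p_2=0$, the three nodes on $\mathbb Rh$ determine $G$, so $G$ is constant in $(p_3,p_4)$.

Let $\lambda_3,\lambda_4,\lambda_5$ be the barycentric coordinates of the triangle $\omega_3\omega_4\omega_5$. Exactness on $g\lambda_j$ gives

$$
\sum_l\mu_l(Y')g(\omega_l')\lambda_j(\omega_l')=0.
$$

Differentiating this identity and (3.1) at $Y$ yields

$$
\frac{\partial^2G}{\partial p_i\partial p_j}=\frac{\partial\mu_j}{\partial p_i}=-\frac{\mu_i\lambda_j(\omega_i)}{g(\omega_j)},\qquad i=1,2,\quad j=3,4.
$$

This $2\times2$ matrix is nonsingular. Indeed, a combination of $\lambda_3,\lambda_4$ that vanishes at $\omega_1,\omega_2$ also vanishes at $\omega_5$, and hence is zero. The $4\times4$ Hessian thus has a zero diagonal block and invertible off-diagonal blocks, so it has rank four. ∎

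**Proposition 3.2 (Bounded density).** Under Assumption 2.2, for all $q\in\mathcal Q$, unit vectors $h$, levels $G_0\in\mathbb R$, and $p>0$,

$$
\mathbb P_k\big(|G(Y_k)-G_0|\le p\big)\le Cp.
$$

*Proof.* By compactness, it suffices to prove the corresponding bound for Lebesgue measure near each $Y\in\mathcal Y_\Lambda$, uniformly for $(q,h)$ near a given pair. Near a noncritical point, one partial derivative is bounded away from zero, and Fubini's theorem gives the bound.

At a critical point, Lemma 3.1 provides linear coordinates in which the Hessian in the first three variables is nonsingular. We apply the Morse lemma with parameters [8, Appendix C.6]. It gives a local change of these three variables, depending smoothly on the other variables and on $(q,h)$, after which

$$
G=\pm p_1^2\pm p_2^2\pm p_3^2+G_1,
$$

with $G_1$ independent of $p_1,p_2,p_3$. Two signs agree, say the first two. Every set $\{|p_1^2+p_2^2-r|\le p\}$ has area at most $2\pi p$. The Jacobian is locally bounded, so Fubini's theorem again applies. ∎

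### 3.2 Spurious model decrease

A false slope produces a large predicted reduction if the curvature in that direction is not too large. When $S\ge R^2$, the region always has a suitable direction.

**Proposition 3.3 (Lower tail of the predicted reduction).** Under Assumption 2.2, if $S\ge R^2$, then $\mathbb P_k(P\le pS)\le C\sqrt p$ for every $p>0$.

*Proof.* On a diameter $\omega=rh$, $|r|\le1$, write $F=g_0r+b_0r^2$. We first choose $h$, independently of $Y$, so that $b_0\le3(|g_0|+S)$.

- If $w\le R^2$, use the diameter $a=0$. Then $b_0\le\kappa w^2\le S$.
- If $|u|\le w$, use $v=0$. Then $b_0\le R^2+2\kappa wR^2\le3S$.
- If $|u|>w>R^2$ and $2|d|R\le\kappa|u|w$, use $h=b$. Then $|g_0|\ge\kappa|u|w$ and $b_0\le S+3\kappa|u|w$.
- If $|u|>w>R^2$ and $2|d|R>\kappa|u|w$, use $v=0$. Then $|g_0|=2|d|\ell$ and $\kappa|u|\ell\le\kappa|u|w/R<2|d|$, so $b_0\le S+2|g_0|$.

By (2.3), the model on this diameter is $g_1r+b_1r^2$, with $g_1=g_0+SG(Y)$ and $b_1\le C(|g_1|+S)$. We may assume $C\ge1$. Taking $r=-g_1/(2C(|g_1|+S))$ gives

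$$
P\ge\frac{g_1^2}{4C(|g_1|+S)}.
$$

For $p\le1/(8C)$, the event $P\le pS$ therefore implies $|G(Y)+g_0/S|\le\sqrt{8Cp}$, and Proposition 3.2 applies. Larger $p$ are covered by increasing the constant. ∎

## 4 Lower Bound under the Metric Contract

The ratio test rejects a large predicted reduction unless the actual reduction is also large. Since the total actual reduction is at most one, this limits progress along the valley. Define

$$
V_k=\big(|x_{k+1}-x_k|-A_k/32\big)_+.
$$

**Lemma 4.1 (Progress in one iteration).** Under Assumption 2.2, every admissible method satisfies

$$
\mathbb E_kV_k\le C\min\big\{R,\ (\kappa(\beta+R))^{-1/2}\big\}.
$$

*Proof.* Always $V_k\le R$. If $S<R$, then $R<(\kappa(\beta+R))^{-1/2}$, and the claim follows.

Otherwise $S\ge\max\{R,R^4\}\ge R^2$. The event $V_k>0$ requires an accepted step with $\theta\eta_1P\le A_k<32R$. Proposition 3.3 gives

$$
\mathbb E_kV_k\le CR(R/S)^{1/2}=C(\kappa(\beta+R))^{-1/2}. \qquad ∎
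$$

**Theorem 4.2 (Lower bound for all metric rules).** Under Assumption 2.2, every admissible method applied to (1.2) satisfies

$$
\mathbb P(N\le j)\le Cj/N_\star\quad(j=0,1,\dots),\qquad \mathbb EN\ge cN_\star.
$$

In the worst-case model, every deterministic admissible method has a sequence of $\Lambda$-poised sets for which $N\ge cN_\star$.

*Proof.* If $N\le j$, then $x_j\ge1/2$, and hence $\sum_{k<j}V_k\ge15/32$. We have $\beta\ge K^{-1/2}$ and $\min\{R,(\kappa R)^{-1/2}\}\le\kappa^{-1/3}$. Lemma 4.1 and Markov's inequality give

$$
\mathbb P(N\le j)\le Cj\min\{K^{1/4}\kappa^{-1/2},\kappa^{-1/3}\}. \tag{4.1}
$$

This proves the probability bound when $\delta\ge1$.

Let $\delta<1$. Represent a metric by the complex number $Z=(-M_{12}+\mathrm i)/M_{22}$. Direct calculation gives

$$
\beta=|2x-Z|\ge\operatorname{Im}Z,\qquad \operatorname{tr}(M^{-1}M^+)=2+\frac{|Z^+-Z|^2}{\operatorname{Im}Z\,\operatorname{Im}Z^+}.
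$$

By (1.1), the trace is at most $2\cosh\delta$, and the two imaginary parts differ by a factor at most $e^\delta$. Therefore

$$
|Z^+-Z|\le2\delta\min\{\operatorname{Im}Z,\operatorname{Im}Z^+\}. \tag{4.2}
$$

Put $\beta_0=\frac14\min\{1,(\delta^2\kappa)^{-1/3}\}$ and define

$$
g(Z)=\operatorname{Re}Z\,\min\{1,(2-|Z|/\beta_0)_+\},\qquad \Phi=2x-g(2x-Z).
$$

The function $g$ is $3$-Lipschitz and $|g|\le\beta_0$. The potential $\Phi$ equals $\operatorname{Re}Z$ when $\beta\le\beta_0$, and it equals $2x$ when $\beta\ge2\beta_0$.

With the metric fixed, a step changes $\Phi$ by at most $8|x^+-x|$. It leaves $\Phi$ unchanged if $\beta+2R\le\beta_0$. The subsequent metric update changes $\Phi$ only if $\beta<2\beta_0$ just before or just after that update. In that case (4.2) bounds the change by $12\delta\beta_0$. On the event $N\le j$, it follows that

$$
\frac12\le\Phi_j-\Phi_0\le\frac14+\sum_{k<j}\big(8V_k\mathbf 1_{\{\beta_k+2R_k>\beta_0\}}+12\delta\beta_0\big),
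$$

where $\beta_k,R_k$ are the values of $\beta,R$ at iteration $k$ and the threshold is the constant defined above.

By Lemma 4.1 and $\delta^2\kappa\beta_0^3\le1$, each summand has expectation at most $C(\kappa\beta_0)^{-1/2}$. Markov's inequality, combined with (4.1), proves the probability bound.

It follows that $N\ge cN_\star$ with probability at least $1/2$, which gives the expectation bound. Applying this to uniform sampling from $\mathcal Y_\Lambda$ gives the required worst-case sequence. ∎

## 5 Optimality of the Spectral Construction

We now show that a metric computed from the fitted Hessian attains the lower bound.

### 5.1 The method and its scales

Fix $\eta_2\in[\eta_1,1)$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, $\sigma>0$, and $\mu_{\rm crit}>0$. The *spectral method* starts from $M_0=I$ and $\Delta_0\le\Delta_{\max}$. It is the algorithm of [9], with each pass through the criticality loop counted as an iteration.

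After fitting the model, put $\chi=\|M^{-1/2}\nabla_sm(0)\|$. If $\chi\le1$ and $\Delta>\mu_{\rm crit}\chi$, a *criticality iteration* sets $\Delta^+=\mu_{\rm crit}\chi$ and changes nothing else.

Otherwise the iteration is *regular*. It computes a feasible step with $-m(s)\ge\theta P$ and the ratio $\rho$ of actual to predicted reduction, taking $\rho=-\infty$ if $P=0$. The step is accepted when $\rho\ge\eta_1$, and

$$
\Delta^+=\begin{cases}\gamma_{\rm dec}\Delta,&\rho<\eta_1,\\ \Delta,&\eta_1\le\rho<\eta_2,\\ \min\{\gamma_{\rm inc}\Delta,\Delta_{\max}\},&\rho\ge\eta_2.\end{cases}
$$

Every regular iteration also updates the metric. Let $H=\nabla_s^2m$, and obtain $\bar H$ by replacing each eigenvalue $\lambda$ of $H$ with $\max\{|\lambda|,\sigma,\|H\|/K\}$. After normalization to determinant one, $\bar B=M^{-1/2}\bar HM^{-1/2}$ has eigenvalues $e^{\pm l}$ with $l\ge0$. The matrix $M^{-1/2}M^+M^{-1/2}$ is given the same eigenvectors and the eigenvalues $e^{\pm\min\{l,\delta\}}$. This rule satisfies (1.1) [9, Proposition 3.8].

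Until Corollary 5.7, we assume

$$
1\le K\le\kappa^{2/3},\qquad \kappa^{-1/2}\le\delta\le1,\qquad \kappa\ge\kappa_0, \tag{5.1}
$$

where $\kappa_0$ is a sufficiently large constant. We consider iterations $k<N$, so $\tau<f(z)\le1$, $|d|\le1$, and $1\le\|t\|^2\le17$. With $a_\star=1/N_\star$,

$$
a_\star\le\min\{\kappa^{-1/3},\delta\beta_\star\},\quad \phi\le\kappa^{1/6},\quad \psi\ge\kappa^{-1/6},\quad \nu\kappa^{-1/3}\le\beta\le5\kappa^{1/3}. \tag{5.2}
$$

Define the normalized sizes

$$
D=\kappa^{1/2}\Delta,\qquad X=\nu D,\qquad T=(S/a_\star)^{1/3},\qquad \widehat T=\min\{T,R/a_\star\}.
$$

They satisfy

$$
S=X^2\ell(1+R/\beta),\qquad R/\beta=\Delta\phi^3/\nu\le X,\qquad \nu R/\beta\le\widehat T. \tag{5.3}
$$

The last inequality follows from $\nu R/\beta\le\kappa^{1/3}R$ and $(\nu R/\beta)^3\le\nu^3S/(\kappa\beta^4)\le\kappa^{1/3}S$.

### 5.2 Acceptance in small regions

By (2.3), the model differs from both $F$ and the true increment by at most $CS$. Hence, for a sufficiently small constant $c$, every regular iteration satisfies

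$$
\min_{\|s\|_M\le\Delta}F\le-\Pi\ \text{ and }\ S\le c\Pi\quad\Longrightarrow\quad \rho\ge\eta_2\ \text{ and }\ A\ge c\Pi. \tag{5.4}
$$

**Lemma 5.1 (Available decrease).** We have $\|\nabla_\omega F(0)\|\ge c\ell$. There is also a constant $c_1\in(0,1]$ such that a regular iteration with $X\le c_1$ has $\rho\ge\eta_2$ and $A\ge c\ell$.

*Proof.* If $|u|\ge\kappa^{-2/3}$, the slope of $F$ on the diameter $a=0$ has magnitude $2\kappa|u|\beta\ell\ge2\ell$. Otherwise $\kappa u^2<\kappa^{-1/3}\le\tau/2$, so $d^2>\tau/2$. The slope on $v=0$ then has magnitude $2|d|\ell\ge c\ell$.

Suppose $X\le1$, so that $\ell\le\kappa^{-1/3}$. In the first case, the feasible step $a=0$, $v=-\operatorname{sign}(u)\kappa^{-1/3}\ell$ has $|v|\le|u|$ and gives $F\le-\ell$. In the second case, the step $a=d\ell/3$, $v=0$ gives

$$
F\le-\tfrac23d^2\ell+\tfrac13\kappa^{1/3}d^2\ell^2\le-\tau\ell/6.
$$

Since $S\le2X^2\ell$ by (5.3), implication (5.4) applies when $X$ is small enough. ∎

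### 5.3 Alignment from interpolation curvature

We measure the quality of the metric by

$$
Q=\frac{\psi^2}{\beta_\star}+\beta_\star\phi^2=\frac{\phi^2(\beta^2+\beta_\star^2)}{\beta_\star}\ge2.
$$

For a large absolute constant $L\ge8$, call the metric *poor* if $\nu\ge L$ or $\psi^2\ge L\beta_\star$. In the next lemma we use unrotated induced variables, so $b=M^{-1/2}n/\psi$.

**Lemma 5.2 (Improvement of a poor metric).** The absolute constants $L$ and $\epsilon_0>0$ can be chosen so that the following holds. Suppose that $M$ is poor and

$$
B:=M^{-1/2}HM^{-1/2}=2\kappa\psi^2(bb^\top+E),\qquad \|E\|\le\epsilon_0.
$$

With $z$ held fixed, the metric update gives $Q^+\le e^{-\delta/4}Q$ and $\nu^+\le\max\{\nu,22\}$.

*Proof.* Put $h=M^{1/2}t/\psi$, a unit vector orthogonal to $b$. Let $|H|$ be the matrix absolute value and put $B_a=M^{-1/2}|H|M^{-1/2}$. For $\epsilon_0\le1/2$,

$$
\operatorname{tr}B_a\ge b^\top Bb\ge\kappa\psi^2,\qquad \operatorname{tr}B_a\ge K^{-1/2}\|H\|.
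$$

We claim that $h^\top B_ah\le2\epsilon_0\operatorname{tr}B_a$. If $H\succeq0$, this follows from $B_a=B$. Otherwise the eigenvalues of $H$ have opposite signs, so $\operatorname{tr}(\operatorname{adj}(|H|)H)=0$. Congruence preserves this identity, giving $\operatorname{tr}(\operatorname{adj}(B_a)B)=0$. Hence

$$
h^\top B_ah=b^\top\operatorname{adj}(B_a)b=-\operatorname{tr}(\operatorname{adj}(B_a)E)\le\epsilon_0\operatorname{tr}B_a.
$$

Since $|H|\preceq\bar H\preceq|H|+(\sigma+\|H\|/K)I$, we obtain

$$
\frac{h^\top\bar Bh}{\operatorname{tr}\bar B}\le2\epsilon_0+\frac{17\sigma}{\kappa\psi^4}+\frac{17}{K^{1/2}\psi^2}.
$$

A poor metric has $K^{1/2}\psi^2\ge L$, and $\kappa\psi^4\ge\kappa^{1/3}$. The right side is therefore at most $1/200$ for suitable $\epsilon_0$, $L$, and $\kappa_0$.

It follows that $\operatorname{cond}(\bar B)\ge100$, so $l\ge\delta$. It also follows that the angle between $h$ and the lower eigendirection of $\bar B$ has sine at most $1/10$.

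If the corresponding sine for $M^{1/2}s$ is at most $1/4$, the update multiplies $\|s\|_M^2$ by at most

$$
e^{-\delta}+\tfrac18\sinh\delta\le e^{-\delta/2}.
$$

This applies to $s=t$. If $\nu\ge8$, it also applies to $s=e_2$, because $1/10+1/\nu<1/4$. Both conclusions follow in that case.

If $\nu<8$, then $\nu^+\le8e<22$. Poorness now gives $\psi^2\ge L\beta_\star$, so the second term of $Q$ is at most $64L^{-2}Q$. For a large enough absolute $L$,

$$
Q^+/Q\le e^{-\delta/2}+64L^{-2}(e^\delta-e^{-\delta/2})\le e^{-\delta/4}. \qquad ∎
$$

### 5.4 A potential for the metric and the radius

Growth of a small radius can spoil the metric, while repair of the metric can shrink the radius. To account for both effects, fix a small constant $\epsilon\in(0,1/20]$ and set

$$
c_0=\min\{\epsilon,c_1/L\},\qquad W=3/\log\gamma_{\rm inc},
$$

$$
U=\log\max\{\nu,\ 22,\ \gamma_{\rm dec}c_0/D\},\qquad \Psi=\delta^{-1}\log Q+WU\ge0.
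$$

**Lemma 5.3 (One regular iteration).** The constant $\epsilon$ can be chosen, independently of $\Delta_0$ and $\Delta_{\max}$, so that every regular iteration has the following properties whenever $\Delta_{\max}\ge c_0\kappa^{-1/2}$.

(a) We have $\Psi^+-\Psi\le C(1+\widehat T)$. If the step is rejected, then $\Psi^+-\Psi\le C$.

(b) If $\widehat T\le\epsilon$, at least one of the following holds:

$$
\text{(i) }\Psi^+\le\Psi-\tfrac18;\qquad \text{(ii) }A\ge ca_\star;\qquad \text{(iii) }D>c_0\text{ and }T\ge c.
$$

*Proof.* Regard the metric and radius as updated before the point moves. The metric update changes each of $Q,\nu,\beta$ by a factor in $[e^{-\delta},e^\delta]$.

The move fixes $\phi$ and changes $\beta$ by at most $2R$. Here $R$, and $\beta$ in the bounds below, denote the values at the start of the iteration. The move thus multiplies $\nu$ by at most $1+2eR/\beta\le1+6\widehat T$.

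The derivative of $r\mapsto\log(r^2+\beta_\star^2)$ is at most $\min\{\beta_\star^{-1},2r^{1/3}\beta_\star^{-4/3}\}$ for $r\ge0$. The move therefore increases $\log Q$ by at most

$$
\min\Big\{\frac{2R}{\beta_\star},\frac{4R(e\beta+2R)^{1/3}}{\beta_\star^{4/3}}\Big\}\le\frac{6a_\star\widehat T}{\beta_\star}\le6\delta\widehat T.
$$

Together with $D^+\ge\gamma_{\rm dec}D$, these estimates prove (a).

For (b), put $c_2=\gamma_{\rm dec}c_0/(22\gamma_{\rm inc})$. By (5.3), $\nu R\le\epsilon\beta$. The following four cases are exhaustive.

*Case 1: $X\le c_2$.* Lemma 5.1 gives $\rho\ge\eta_2$. Since $\gamma_{\rm inc}D\le c_0$, we have $D^+=\gamma_{\rm inc}D$. Moreover,

$$
\gamma_{\rm dec}c_0/D^+\ge22\nu\ge\max\{\nu^+,22\}.
$$

The third entry determines both $U$ and $U^+$, so $U^+=U-\log\gamma_{\rm inc}$. Hence $\Psi^+-\Psi\le1+6\epsilon-3$, which gives (i).

*Case 2: $X>c_2$ and the metric is not poor.* Then

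$$
\ell=\frac{X}{\kappa^{1/2}\nu\psi}\ge c_2L^{-3/2}a_\star.
$$

If $X\le c_1$, Lemma 5.1 gives (ii). Otherwise $D>c_1/L\ge c_0$ and $S\ge c_1^2\ell$, which gives (iii).

*Case 3: $X>c_2$ and $|u|\ge\epsilon\beta^2$.* We have $\beta\ell\le\beta R\le|u|$. The step $a=0$, $v=-\operatorname{sign}(u)\beta\ell$ therefore gives $F\le-\Pi$ with $\Pi=\epsilon\kappa\beta^3\ell$. Also,

$$
S\le2\kappa\beta\ell\nu R^2\le2\epsilon\Pi,\qquad \kappa\beta^3\ell=\frac{\kappa\Delta\nu^2}{\phi^5}\ge\kappa^{-1/3}X\ge c_2a_\star.
$$

For small $\epsilon$, implication (5.4) gives (ii).

*Case 4: the metric is poor and $|u|<\epsilon\beta^2$.* Equations (2.1) and (2.3) give the representation in Lemma 5.2, with

$$
\|E\|\le\frac{1+2\kappa|u|}{\kappa\beta^2}+\frac{CS}{\kappa w^2}\le\kappa^{-1/3}+C\epsilon\le\epsilon_0.
$$

Including the move, $\delta^{-1}\log Q$ changes by at most $-1/4+6\epsilon$, and $\nu^+\le(1+6\epsilon)\max\{\nu,22\}$.

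If the step is accepted, then $D^+\ge D$. If it is rejected, Lemma 5.1 gives $X>c_1\ge c_0$, so $\gamma_{\rm dec}c_0/D^+=c_0/D\le\nu$. In either event $U^+\le U+6\epsilon$. Thus (i) holds once $6(1+W)\epsilon\le1/8$.

None of these restrictions on $\epsilon$ involves $c_0$ or $c_2$, so the constants can be chosen in the stated order. ∎

### 5.5 Evaluation complexity

The first upper bound permits arbitrary poised sets, including sets that reuse earlier points.

**Theorem 5.4 (Arbitrary poised sets).** Assume (5.1) and $K\le(\delta^2\kappa)^{2/3}$. Run the spectral method without the criticality test and with $\Delta_0=\Delta_{\max}=c_0\kappa^{-1/2}$. Then $N\le CN_\star$ for every sequence $Y_k\in\mathcal Y_\Lambda$.

*Proof.* Here $\beta_\star=K^{-1/2}$, so $R\le\Delta K^{1/4}=Da_\star$. Thus $\widehat T\le D\le c_0\le\epsilon$, and alternative (iii) never occurs. Lemma 5.3 gives

$$
\Psi^+-\Psi\le-\tfrac18+CA/a_\star.
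$$

Initially $\phi=\psi=1$, so (5.2) gives

$$
\Psi_0\le\delta^{-1}\log(2/\beta_\star)+C\le(\delta\beta_\star)^{-1}+C\le CN_\star. \tag{5.5}
$$

Summing and using $\Psi\ge0$ and $\sum A_k\le1$ proves the claim. ∎

Under random sampling, the maximum radius need not be tuned. Proposition 3.3 shows that an oversized region usually causes either a rejection or a large decrease. We first check that the criticality test rarely interferes.

**Lemma 5.5 (Criticality iterations).** Under Assumption 2.2,

$$
\mathbb P_k(\mu_{\rm crit}\chi\le p\Delta)\le Cp\kappa^{-1/4},\qquad 0<p\le1.
$$

*Proof.* The event is $\|\nabla_\omega m(0)\|\le p\Delta^2/\mu_{\rm crit}$. If $S\ge\kappa^{1/4}\Delta^2$, apply Proposition 3.2 to one component of the gradient.

Otherwise $\kappa R\Delta^2\le S<\kappa^{1/4}\Delta^2$. Hence $R<\kappa^{-3/4}$ and $w=\beta R<5\kappa^{-5/12}$. Using $\Delta^2=w\ell$, we get $\Delta^2<5\kappa^{-5/12}\ell$ and $S<5\kappa^{-1/6}\ell$. For large $\kappa$, Lemma 5.1 gives

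$$
\|\nabla_\omega m(0)\|\ge c\ell-CS>\Delta^2/\mu_{\rm crit},
$$

so the event is empty. ∎

**Theorem 5.6 (Random sampling without radius tuning).** Suppose that Assumption 2.2 and (5.1) hold and that $\gamma_{\rm dec}<e^{-1/2}$. Fix $0<\Delta_0\le\Delta_{\max}<\infty$ independently of $\kappa$. Then the spectral method, including its criticality test, satisfies

$$
cN_\star\le\mathbb EN\le CN_\star.
$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, put $\gamma=\gamma_{\rm dec}e^{1/2}<1$ and recall that $S=\kappa R^2(w+R^2)$.

A rejection multiplies each of $R$ and $w$ by at most $\gamma$, so $T^+\le\gamma T$. An acceptance gives $R^+\le CR$ and $w^+\le C(w+2R^2)$, so $T^+\le C_1T$ for a constant $C_1\ge1$.

Choose $t_0\in(0,\epsilon]$ so small that $T\le t_0$ excludes alternative (iii). Set $t_1=\gamma t_0$ and $t_2=t_1/C_1$. For a large constant $W'$, define

$$
\widetilde\Psi=\Psi+W'\big(\log(T/t_1)\big)_+.
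$$

We compare each iteration with the inequality

$$
\widetilde\Psi^+-\widetilde\Psi\le-\tfrac18+CA/a_\star. \tag{5.6}
$$

Consider first a rejection. If $T\le t_0$, alternative (i) holds and the new term does not increase. If $T>t_0$, the new term decreases by at least $W'\log(1/\gamma)$. By Lemma 5.3(a), inequality (5.6) holds in both cases when $W'$ is large.

For an acceptance with $T\le t_2$, the new term stays zero. Inequality (5.6) then follows from Lemma 5.3.

For an acceptance with $T>t_2$, Lemma 5.3(a) gives

$$
\widetilde\Psi^+-\widetilde\Psi+\tfrac18\le C_2T.
$$

Fix a small constant $\lambda>0$. If $P\ge\lambda a_\star T$, then $A\ge\theta\eta_1\lambda a_\star T$, and (5.6) holds with a constant depending on $\lambda$.

To bound the remaining event, note that $S\ge t_2^3\kappa^{-1/2}\ge1/\kappa$ for large $\kappa$. Thus $R^4\le S/\kappa\le S^2$, and Proposition 3.3 gives

$$
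\mathbb P_k(P<\lambda a_\star T)=\mathbb P_k(P<\lambda S/T^2)\le C\sqrt\lambda/T.
$$

The expected excess over (5.6) from this event is at most $CC_2\sqrt\lambda$. Choose $\lambda$ so that this is at most $1/32$.

Finally, a criticality iteration fixes $Q$ and $\nu$ and decreases $T$. Its excess is at most $1/8+W\log(\Delta/(\mu_{\rm crit}\chi))$. Integrating the tail bound of Lemma 5.5 bounds the expected excess by $C\kappa^{-1/4}\le1/32$.

On $\{k<N\}$ we have therefore shown

$$
\mathbb E_k(\widetilde\Psi_{k+1}-\widetilde\Psi_k)\le-\tfrac1{16}+CN_\star\,\mathbb E_kA_k.
$$

The estimate (5.5) still holds, and the new term is initially $\mathcal O(\log\kappa)$. Hence $\widetilde\Psi_0\le CN_\star$. Summation gives $\mathbb E\min\{N,j\}\le CN_\star$ for every $j$, and monotone convergence completes the proof. ∎

The experimental parameters of [9], namely $K=10^6$, $\delta=1$, and $\gamma_{\rm dec}=1/2$, satisfy the parameter conditions of Theorem 5.6 for large $\kappa$. For other contracts, it suffices to use only part of the permitted anisotropy.

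**Corollary 5.7 (Optimal complexity under the contract).** Let $K\in[1,\infty]$, $\delta\in(0,\infty]$, and $\kappa\ge\kappa_0$. On (1.2), both of the following have order $N_\star$:

- the best expected iteration count of an admissible method under Assumption 2.2;
- the best worst-case iteration count of a deterministic admissible method over $\Lambda$-poised sets.

*Proof.* Theorem 4.2 gives both lower bounds. For the upper bounds, apply Theorem 5.4 with cap $\beta_\star^{-2}\le K$ and damping $\max\{\bar\delta,\kappa^{-1/2}\}$. These parameters satisfy its hypotheses and give the same $N_\star$.

If $\bar\delta\ge\kappa^{-1/2}$, the resulting metrics obey the original contract. Otherwise the chosen cap is one, so the metric is always $I$ and the contract again holds. ∎

## 6 Conclusion

For the methods and sampling models considered here, the value of an adaptive metric in Rosenbrock's valley is determined up to constants. For $\kappa^{-1/2}\le\delta\le1$, the largest possible gain over the ball has order

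$$
\min\{K^{1/4},\ \delta^{1/3}\kappa^{1/6}\}.
$$

Under the hypotheses of Theorem 5.6, MATRO already achieves this gain. Replacing its metric rule or its radius rule, within the same contract, can improve only the constant.

The results concern one two-dimensional family at a fixed tolerance, and the constants obtained by compactness are not explicit. The lower bound does not cover specially placed deterministic samples, sampling on a much smaller scale than the step, nonmonotone acceptance, or steps that guarantee only Cauchy decrease. We have not determined whether the spectral rule remains optimal when it is run with a cap above $\kappa^{2/3}$. The corresponding law in higher dimensions also remains open.

## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, Convergence of trust-region methods based on probabilistic models, *SIAM J. Optim.*, 24 (2014), pp. 1238–1264.

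[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180, 2017.

[3] A. Chaudhry and K. Scheinberg, On complexity of model-based derivative-free methods, arXiv:2510.14935, 2025.

[4] Y. Chen and P. Xie, Random-subspace ellipsoidal trust-region methods for derivative-free optimization, arXiv:2610.24866, 2026.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[7] R. Chen, M. Menickelly, and K. Scheinberg, Stochastic optimization using a trust-region method and random models, *Math. Program.*, 169 (2018), pp. 447–487.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

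[9] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, MATRO: Metric-aware trust-region optimization with fully quadratic models, arXiv:2605.30845, 2026.

[10] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.*, 28 (2013), pp. 478–484.

[11] S. J. Brooks, Higher-order corrections to optimisers based on Newton's method, arXiv:2307.03820, 2023.

[12] J.-M. Mirebeau, Optimal meshes for finite elements of arbitrary order, *Constr. Approx.*, 32 (2010), pp. 339–383.
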